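# Learning NIN-AND Tree CPTs over Independent Causes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayes net (BN), the conditional probability table (CPT) of a binary effect with $n$ binary causes has $2^n$ entries. The non-impeding noisy-AND (NIN-AND) tree has linear size and expresses both reinforcement and undermining. Its elicitation, however, refers to cases where all but one or two causes are absent, and such cases may never be observed. We prove that, for independent causes, the CPT of every NIN-AND tree, with any number of hidden causes, can be learned from observational data to mean error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. The output is an arithmetic circuit of linear size. For three or more dependent, observed causes, we recover the tree itself in polynomial time. This assumes that single-cause probabilities and conditional cause frequencies are bounded away from 0 and 1, that these frequencies are approximately known, and that each pair of causes is often enough left unblocked by the others. Without the last condition, learning is cryptographically hard.

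## 1 Introduction

Building a BN requires one CPT per node, and a CPT grows exponentially with the number of causes. Noisy-OR [10] needs one number per cause, at the price of allowing only reinforcement. The NIN-AND tree (NAT) of Xiang and Jia [15] also allows undermining, but it has a topology that must be found. Xiang, Li and Zhu [17] proposed to find it from pairwise causal interactions, and verified that these identify the topology for up to 10 causes. Identifiability for all $n$ was later established in [18].

A single-cause probability or a pairwise interaction describes what happens when all other causes are absent. If many causes are common, neither an expert nor a database has seen such a case. If some causes are hidden, the case cannot even be recognized. Later methods start from a complete CPT [16] or search heuristically over data [19], and to our knowledge they have no guarantee polynomial in $n$. What experience does supply is the probability of the effect when a few named causes are present and the rest vary as usual. We ask whether these marginal probabilities suffice.

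For independent causes they do, with no condition on topology, single-cause probabilities, or the number of hidden causes. Given cause frequencies strictly between 0 and 1, marginals on eight causes determine the CPT (Theorem 1). If the frequencies are bounded away from 0 and 1, approximate marginals of constant order yield an approximate CPT in polynomial time (Theorem 2). Our main result follows: under every product distribution, NAT CPTs can be learned from data in polynomial time, in the form of arithmetic circuits (Theorem 3).

For dependent, observed causes that satisfy the conditions in the abstract, we recover the topology exactly (Theorem 4). This extends to whole BNs of unbounded in-degree, given a topological order. The condition on unblocked pairs cannot be dropped if pseudorandom functions have polynomial-size formulas (Theorem 5).

## 2 Background

We follow the terminology of [15, 17]. All variables are binary. We write $i$ for the cause $c_i$, put $x_i=1$ when it is active, and let $p_i=P(e^+\leftarrow c_i^+)$.

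A NAT is a directed tree whose roots are the causes. Its other nodes are *direct* or *dual* gates with at least two inputs, and the last of them is the *leaf gate*. The causes from which a node can be reached are *behind* it. The *closest common gate* (ccg) of a set of causes is the first gate with all of them behind it. A pair is undermining if its ccg is direct, and reinforcing if it is dual.

A CPT entry is computed by deleting the inactive roots and evaluating what remains. Def. 1 restates this without deletion.

**Def. 1** *Each node has a state in $\{0,*,1\}$. An inactive root has state $*$. An active root $i$ independently has state 1 with probability $p_i$, and state 0 otherwise. A gate has state $*$ if all its inputs do. Otherwise it ignores inputs in state $*$, and takes the AND of the rest if it is direct and their OR if it is dual. The effect occurs ($e=1$) iff the leaf gate has state 1.*

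The *blocking* state of a gate is 0 if it is direct and 1 if it is dual. The other Boolean state is its *neutral* state. Gates are non-decreasing in the order $0<*<1$. They are also associative, so a tree can be taken either *minimal* (gate types alternate) or with two inputs per gate.

**Def. 2** *Let $X=\{1,\dots,n\}$ be the observed causes of a NAT. Let each remaining cause be **hidden**, that is, active with a fixed probability independently of everything else. Then $f(x)=P(e=1\mid x)$, for $x\in\{0,1\}^X$, is a **NAT function**.*

In Sections 3 to 6, gates have two inputs and the $x_i$ are independent, with frequencies $q_i=P(x_i=1)$. The *marginal causal probability* of $S\subseteq X$ is
$$F(S)=P(e=1\mid x_S=1),$$
where $x_S=1$ means that every cause in $S$ is active. For a real function $u$ of $x$, put
$$\|u\|=E|u|,\qquad [u]_k=\max_{|S|\le k}\big|E[u\mid x_S=1]\big|,\qquad u_M=E[u\mid x_M],$$
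and $\partial_iu=u|_{x_i=1}-u|_{x_i=0}$. Note that $f_M$ is again a NAT function. Let $Z_M=\prod_{i\in M}(1-x_i)$ and $\tilde Z_M=Z_M/EZ_M$.

Passing from $u$ to $u_M$ increases neither $\|u\|$ nor $[u]_k$. If $u$ and $w$ depend on disjoint variables, then $\|uw\|=\|u\|\|w\|$ and $[uw]_k\le[u]_k[w]_k$. With $U(S)=E[u\mid x_S=1]$, we have
$$U(\{i\})-U(\emptyset)=(1-q_i)E\partial_iu,\qquad q_j\big(U(\{i,j\})-U(\{j\})\big)=(1-q_i)E[x_j\partial_iu].\tag{1}$$
Averaging out one variable at a time gives
$$\|u-u_{X\setminus J}\|\le\sum_{i\in J}2q_i(1-q_i)\|\partial_iu\|.\tag{2}$$

Unless stated otherwise, $m\ge\max(n,100)$ is an integer with $1/m\le q_i\le1-1/m$ for all $i$. Then $\|\partial_iu\|\le m\|u\|$. We write $A\lesssim B$ if $A\le m^cB$ for an absolute constant $c$.

## 3 Bounding Influence by Pairwise Contrasts

Because of undermining, a cause may raise the probability of the effect in one context and lower it in another. For instance, a single direct gate with $p_1=p_2=1/2$ and $q_1=q_2=2/3$ has $E\partial_1f=E\partial_2f=0$, although both causes matter. Proposition 1 shows that such cancellation cannot affect all pairs at once, however deep the tree is.

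**Proposition 1** *For every NAT function $f$, all frequencies in $[0,1]$, and every $i\in X$,*
$$\|(1-Z_{X\setminus\{i\}})\,\partial_if\|\le2\sum_{k\ne i}\big|E[x_k\partial_if]\big|.$$

Proof: Let $i=v_0,v_1,\dots,v_r$ be the path from $i$ to the leaf gate. Call the input of $v_t$ other than $v_{t-1}$ its side input. Let $W_t$ be the set of observed causes behind the side input, and let $U_t=W_1\cup\dots\cup W_t$. Let $\pi_t(x)$ be the probability that none of $v_t,\dots,v_r$ has its side input in the blocking state. It does not depend on $x_i$ or $x_{U_{t-1}}$.

Suppose that some cause in $U_t$ is active. Then $v_t$ has a Boolean state. The effect equals that state if no later side input is blocking, and does not depend on it otherwise. Hence
$$\partial_if=\varphi_t(x_{U_{t-1}})\,\pi_t\qquad\text{whenever }Z_{U_t}=0.\tag{3}$$
Here $\varphi_t=\partial_iP(v_{t-1}=1\mid x)$ if $v_t$ is dual, and $\varphi_t=-\partial_iP(v_{t-1}=0\mid x)$ if it is direct.

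Put $A_t=E[(1-Z_{U_t})\partial_if]$ and $G_t=E[(1-Z_{W_t})\partial_if]$, so that $A_0=0$. The difference $A_t-A_{t-1}$ is the mean of $Z_{U_{t-1}}(1-Z_{W_t})\partial_if$, which has constant sign by (3). The left side of the proposition therefore equals $\sum_t|A_t-A_{t-1}|$.

We have $1-Z_{U_t}=(1-Z_{W_t})+Z_{W_t}(1-Z_{U_{t-1}})$. By (3) and independence,
$$A_t=G_t+\lambda_tA_{t-1},\qquad\lambda_t=E[\pi_tZ_{W_t}]/E\pi_t\in[0,1].$$
(If $E\pi_t=0$, then $A_t=G_t=A_{t-1}=0$ and we take $\lambda_t=1$.) Consequently,
$$|A_t-A_{t-1}|\le|G_t|+(1-\lambda_t)|A_{t-1}|\le2|G_t|+|A_{t-1}|-|A_t|.$$
Summing over $t$ bounds the left side by $2\sum_t|G_t|$. Finally, by (3),
$$|G_t|=|E\varphi_t|\,E[(1-Z_{W_t})\pi_t]\le\sum_{k\in W_t}|E\varphi_t|\,E[x_k\pi_t]=\sum_{k\in W_t}\big|E[x_k\partial_if]\big|.\qquad\square$$

Let $\mathcal V_M$ be the linear span of $1$, $Z_M$ and $f_M$. Proposition 2 shows that a function in this space is small whenever its pairwise marginals are small.

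**Proposition 2** *If $u\in\mathcal V_M$, then $\|u\|\lesssim[u]_2$.*

Proof: Write $u=\alpha+\beta Z_M+\lambda f_M$. For distinct $i,j\in M$, we have $x_j\partial_iu=\lambda x_j\partial_if_M$. Proposition 1, applied to $f_M$, and (1) give $\|x_j\partial_iu\|\le4m^2[u]_2$. Applying (2) conditionally on $x_j=1$,
$$\|x_ju\|\le[u]_2+\sum_{i\in M\setminus\{j\}}\|x_j\partial_iu\|\lesssim[u]_2.$$
Since $Z_Mu$ has constant sign,
$$\|u\|\le|Eu|+2\|(1-Z_M)u\|\le[u]_2+2\sum_{j\in M}\|x_ju\|\lesssim[u]_2.\qquad\square$$

For disjoint sets, $\mathcal V_L\otimes\mathcal V_R$ denotes the span of products of a member of $\mathcal V_L$ and a member of $\mathcal V_R$.

**Corollary 1** *If $M_1,\dots,M_4$ are disjoint and $u\in\mathcal V_{M_1}\otimes\dots\otimes\mathcal V_{M_4}$, then $\|u\|\lesssim[u]_8$.*

Proof: Fix the variables outside $M_1$ and apply Proposition 2. Bound the maximum over $S\subseteq M_1$, $|S|\le2$, by a sum of at most $m^2$ terms, and average over the fixed variables. Each term is the norm of $E[u\mid x_S=1,\,x_{X\setminus M_1}]$, which lies in the product of the other three spaces. Repeat for $M_2$, $M_3$ and $M_4$. $\square$

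## 4 Are NAT CPTs Identifiable from Marginals?

We next describe how a gate appears once other causes are averaged out. For $M\subseteq X$ and numbers $a,b$, define
$$g[M,a,b]=f_M-a-(F(\emptyset)-a-b)\tilde Z_M.$$
The function $g=g[M,a,b]$ has mean $b$. For nonempty $S\subseteq M$, we have $E[g\mid x_S=1]=F(S)-a$. For $N\subseteq M$, we have $g_N=g[N,a,b]\in\mathcal V_N$. If $a\in[0,1]$ and $|b|\le1$, then $[g]_8\le1$ and $\|g\|\le3$.

**Proposition 3** *Every $M\subseteq X$ with $|M|\ge2$ has a partition into nonempty sets $L,R$ and numbers $a\in[0,1]$, $b\in[-1,1]$ such that $g=g[M,a,b]$ has constant sign,*
$$bg=g_Lg_R,\qquad\text{and}\qquad|b|\ge\|f_M-a\|.$$

Proof: Let $v$ be the ccg of $M$. Its two inputs divide $M$ into $L$ and $R$. Let $a$, $a^\circ$ and $a^*$ be the probabilities of the effect when $v$ is set to its blocking state, its neutral state and $*$, respectively. By monotonicity, $a^*$ lies between $a$ and $a^\circ$. We have
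$$f_M-a=(a^\circ-a)P(v\text{ neutral}\mid x_M)+(a^*-a)P(v=*\mid x_M).$$
Put $g=(a^\circ-a)P(v\text{ not blocking}\mid x_M)$ and $b=Eg$. Then $g$ has constant sign and $|f_M-a|\le|g|\le1$. The difference $f_M-a-g$ is a multiple of $P(v=*\mid x_M)$, and hence of $Z_M$. Taking means shows that $g=g[M,a,b]$.

The gate avoids its blocking state iff both inputs do. So $g$ is a function of $x_L$ times a function of $x_R$, which gives $bg=g_Lg_R$. $\square$

We call such a tuple $(L,R,a,b)$ an *exact split* of $M$. If $b=0$, then $g=0$. Whether or not $b=0$, averaging out variables gives
$$\mathcal V_{L'\cup R'}\subseteq\mathcal V_{L'}\otimes\mathcal V_{R'}\qquad\text{for all }L'\subseteq L,\ R'\subseteq R.\tag{4}$$

Put $\rho=m^{-18}$, and call cause $i$ *significant* if $|F(\{i\})-F(\emptyset)|\ge2m\rho$. For $i\in M$, both $|F(\{i\})-a|$ and $|F(\emptyset)-a|$ are at most $m\|f_M-a\|$. Hence an exact split of a set of significant causes has $|b|\ge\rho$.

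Different trees can have the same CPT, so a partition suggested by the marginals may cut across the true tree. Proposition 4 shows that this does no harm. A factorization that nearly holds on all sets of eight causes nearly holds for the whole table.

**Proposition 4** *Let $L,R$ be any partition of a set $M$ of significant causes. Let $a\in[0,1]$, $\rho\le|b|\le1$, $g=g[M,a,b]$ and $D=g-g_Lg_R/b$. Then $\|D\|\lesssim[D]_8$.*

Proof: Since $\|D\|\le3+9/\rho$, we may assume that $[D]_8$ is below any fixed power of $1/m$. For $N\subseteq M$, we have $D_N=g_N-g_{N\cap L}\,g_{N\cap R}/b$. This is zero if $|N|\le1$.

Let $|N|\ge2$, let $(P,Q,a',b')$ be an exact split of $N$, and put $g'=g[N,a',b']$. Then $|b'|\ge\rho$. As $g'$ has constant sign, $\|g'_P\|=\|g'_Q\|=|b'|$. Define $H$ by
$$D_N=H+\frac{D_Pg'_Q+g'_PD_Q-D_PD_Q}{b'}.\tag{5}$$
Since $g'=g'_Pg'_Q/b'$, we can also write
$$H=\frac{(g'_P-D_P)(g'_Q-D_Q)}{b'}-(g'_N-D_N).$$
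For every $J\subseteq N$, the function $g'_J-g_J$ is a combination of $1$ and $Z_J$. Therefore
$$g'_J-D_J=(g'_J-g_J)+g_{J\cap L}\,g_{J\cap R}/b\ \in\ \mathcal V_{J\cap L}\otimes\mathcal V_{J\cap R}.\tag{6}$$
Use (6) for $J=P,Q,N$, and (4) for the split of $N$. It follows that
$$H\in\mathcal V_{P\cap L}\otimes\mathcal V_{P\cap R}\otimes\mathcal V_{Q\cap L}\otimes\mathcal V_{Q\cap R}.$$

Each of $[D_N]_8$, $[D_P]_8$ and $[D_Q]_8$ is at most $[D]_8$, so (5) gives $[H]_8\le4[D]_8/\rho$. By Corollary 1, $\|H\|\le\Delta$, where $\Delta\lesssim[D]_8$ does not depend on $N$. Taking norms in (5),
$$\|D_N\|\le\Delta+\|D_P\|+\|D_Q\|+\|D_P\|\|D_Q\|/\rho.$$
Hence
$$1+\|D_N\|/\rho\le(1+\Delta/\rho)(1+\|D_P\|/\rho)(1+\|D_Q\|/\rho).$$
Fewer than $n$ splits reduce $M$ to singletons, so $1+\|D\|/\rho\le(1+\Delta/\rho)^n$. We may assume $n\Delta\le\rho$, and then $\|D\|\le2n\Delta$. $\square$

The same argument settles the identification question for marginals.

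**Theorem 1** *Let the observed causes be independent, with fixed frequencies in $(0,1)$. Two NAT functions that have the same $F(S)$ for all $|S|\le8$ are equal, whatever their topologies and hidden causes.*

Proof: Call the functions $f$ and $\bar f$. We show $f_M=\bar f_M$ by induction on $|M|$. This is clear for $|M|\le1$. Otherwise, let $(L,R,a,b)$ be an exact split of $M$ for $\bar f$. If $b=0$, then $\bar f_M=a$. So $[f_M-a]_2=0$, and $f_M=a$ by Proposition 2.

If $b\ne0$, form $g$ and $D$ from $f$ with the same $L,R,a,b$. Then $[D]_8=0$. We show $D_N=0$ by induction on $|N|$, in the notation of the preceding proof. If $b'\ne0$, then $D_N=H$ by (5). If $b'=0$, then $g'=0$, and (6) applies to $-D_N$. These algebraic facts do not use significance, and in both cases Corollary 1 gives $D_N=0$.

Thus $f_M$ is obtained from $f_L$ and $f_R$ by the same formula that gives $\bar f_M$ from $\bar f_L$ and $\bar f_R$. $\square$

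## 5 Removing Cancellation

Theorem 1 assumes exact marginals. When they are approximate, an error could be multiplied at every level of the tree. The following condition will prevent this. Put $K=m^{12}$.

**Def. 3** *The frequencies are **generic** for $f$ if $\|u\|\le K|Eu|$ whenever $u=\partial_if$, or $u=x_j\partial_if$ with $j\ne i$.*

Proposition 5 shows that a small random change makes the frequencies generic.

**Proposition 5** *Let all $q_i\in[2/m,1-2/m]$. Draw each $\xi_i$ independently and uniformly from the multiples of $m^{-8}$ in $[0,m^{-2})$, and put $q'_i=q_i+\xi_i(1-q_i)$. Then all $q'_i\in[1/m,1-1/m]$, and with probability at least $1-m^{-3}$ they are generic for $f$.*

Proof: The range of $q'_i$ is immediate. Take expectations under $q'$. Let $u$ be as in Def. 3, and let $k$ differ from the indices that define $u$. With the other frequencies fixed, $Eu=(1-q'_k)c_0+q'_kc_1$ and $E[x_ku]=q'_kc_1$, for constants $c_0,c_1$.

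Call a value of $q'_k$ bad if $|Eu|<m^{-10}|c_1|$. If a bad value exists, then $|c_1-c_0|\ge|c_1|/2$, so any two bad values differ by less than $4m^{-10}$. The $m^6$ possible values are at least $m^{-9}$ apart, so at most one is bad. There are at most $n^3$ pairs $(u,k)$. Hence, with probability at least $1-m^{-3}$, all of them satisfy $|E[x_ku]|\le m^{10}|Eu|$.

Apply Proposition 1 with the frequency of $j$ set to 1, and multiply by $q'_j$. This gives
$$\|x_j\partial_if\|\le2\sum_{k\ne i}\big|E[x_kx_j\partial_if]\big|\le2nm^{10}\big|E[x_j\partial_if]\big|.$$
Since $Z_{X\setminus\{i\}}\partial_if$ has constant sign, Proposition 1 also gives
$$\|\partial_if\|\le|E\partial_if|+2\|(1-Z_{X\setminus\{i\}})\partial_if\|\le(1+4nm^{10})|E\partial_if|.\qquad\square$$

## 6 Reconstructing CPTs by Recursive Splitting

Put $\tau=m^{-s}$ and $\eta=m^{-2t}$. The integers $s$ and $t$ are absolute constants, with $s$ chosen large first and $t$ chosen large afterwards. In particular, $\eta\le\min(\rho,\tau/2)$. The constants implicit in $\lesssim$ do not depend on $s$ or $t$.

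Suppose that the frequencies are known, and that we have estimates $\hat F(S)$ within $\eta$ of $F(S)$ for all $|S|\le8$. Given $a$ and $b\ne0$, put $\omega(\emptyset)=1$ and $\omega(S)=(F(S)-a)/b$ otherwise. Define the *cumulants* $\kappa(S)$ of nonempty sets recursively by
$$\omega(S)=\sum_{\Pi}\prod_{B\in\Pi}\kappa(B),$$
where $\Pi$ ranges over the partitions of $S$. Define $\hat\omega$ and $\hat\kappa$ from $\hat F$ in the same way. Algorithm 1 uses them to find a split without enumerating the partitions of $M$.

**Algorithm 1** *FindSplit($M$)*

*Input: A set $M$ of at least two significant causes.*

For each pair $a,b$ of multiples of $\eta$ with $0\le a\le1$ and $\rho\le|b|\le1$, do:

1. Link two causes of $M$ if they lie in some $S\subseteq M$ with $|S|\le8$ and $|\hat\kappa(S)|>\sqrt\eta$.
2. If the resulting graph is disconnected, let $L$ be a component and return $(L,M\setminus L,a,b)$.

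**Proposition 6** *FindSplit returns, in polynomial time, a tuple $(L,R,a,b)$ such that $g=g[M,a,b]$ satisfies $\|g-g_Lg_R/b\|\lesssim\sqrt\eta$.*

Proof: Call a set crossing if it meets both $L$ and $R$. Then
$$\omega(S)-\omega(S\cap L)\,\omega(S\cap R)=\sum_{\Pi\text{ with a crossing block}}\ \prod_{B\in\Pi}\kappa(B),\tag{7}$$
and the same holds for $\hat\omega$ and $\hat\kappa$. The left side, multiplied by $b$, equals $E[g-g_Lg_R/b\mid x_S=1]$.

For an exact split, the left side is zero. By induction on $|S|$, all crossing cumulants are then zero. Each cumulant is a fixed polynomial in values of $\omega$, which have magnitude at most $1/\rho$. So at the grid point nearest to the exact $(a,b)$, all crossing sets have $|\hat\kappa(S)|\lesssim\eta$. For large $t$ this is below $\sqrt\eta$, and the graph is disconnected. Hence some tuple is returned.

For the returned tuple, all crossing sets have $|\hat\kappa(S)|\le\sqrt\eta$. By (7) and $|\hat\omega-\omega|\le\eta/\rho$, we get $[g-g_Lg_R/b]_8\lesssim\sqrt\eta$. Proposition 4 completes the bound. The numbers of grid points and of sets $S$ are polynomial in $m$. $\square$

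Let $I$ be the set of causes with $|\hat F(\{i\})-\hat F(\emptyset)|\ge3m\rho$. All of them are significant. If $I$ is empty, let $h=\hat F(\emptyset)$. Otherwise, let $h$ be the result of Algorithm 2 on $I$.

**Algorithm 2** *FitBySplitting($M$)*

*Input: A nonempty set $M\subseteq I$.*

1. If $|\hat F(\{i,j\})-\hat F(\{j\})|\le2\tau$ for all distinct $i,j\in M$, pick any $j\in M$ and return $h^M=\hat F(\{j\})+(\hat F(\emptyset)-\hat F(\{j\}))\tilde Z_M$.
2. Let $(L,R,a,b)=$ FindSplit($M$) and $\hat\zeta=\hat F(\emptyset)-a-b$.
3. Let $h^L=$ FitBySplitting($L$) and $h^R=$ FitBySplitting($R$).
4. Return $h^M=a+\hat\zeta\tilde Z_M+(h^L-a-\hat\zeta\tilde Z_L)(h^R-a-\hat\zeta\tilde Z_R)/b$.

Since $\tilde Z_M=\tilde Z_L\tilde Z_R$, the result is an arithmetic circuit of size $O(n)$. Proposition 7 establishes its accuracy.

**Proposition 7** *If the frequencies are generic for $f$, then $\|h-f\|\le2m^{-2}$.*

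Proof: For $i\notin I$, (1) gives $|E\partial_if|\le4m^2\rho$, and so $\|\partial_if\|\le4m^{-4}$. By (2), $\|f-f_I\|\le m^{-2}$. It remains to show $\|h-f_I\|\le m^{-2}$, which is clear if $I$ is empty.

Call a set in the recursion *terminal* if it returns in line 1, and *internal* otherwise. For an internal set, $g$ and $D=g-g_Lg_R/b$ refer to the tuple found in line 2. By Proposition 6, each such $D$ has $\|D\|\le d$, where $d\lesssim\sqrt\eta$. Take $t$ large enough that $2m^3d\le\tau$.

We first bound how much an error at a set can be amplified. Put $B^I=1$. When $M$ is split into $L$ and $R$, put $B^L=B^Mg_R/b$ and $B^R=B^Mg_L/b$. The function $B^M$ does not depend on $x_M$. Let $\beta_M=\|B^M\|$. Since $|b|\le\|g_R\|\le3$,
$$1\le\beta_M\le\beta_L=\beta_M\|g_R\|/|b|\le3\beta_M/\rho,\tag{8}$$
and likewise for $R$.

We claim that $\beta_M\le2K$ for every internal $M$. Assume this for all larger internal sets that contain $M$. By line 1 and (1), there are distinct $i,j\in M$ with $w=|E[x_j\partial_if]|\ge\tau/m$. Let $N$ be one of the larger sets, split into $L\supseteq M$ and $R$. As $x_j\partial_iZ_N=x_j\partial_iZ_L=0$, we have
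$$B^Nx_j\partial_if_N=B^Lx_j\partial_if_L+B^Nx_j\partial_iD.$$
The last term has norm at most $2Kmd$. Summing along the chain from $I$ to $M$,
$$\|x_j\partial_if_I-B^Mx_j\partial_if_M\|\le2Km^2d.$$
By genericity, $\|x_j\partial_if_I\|\le\|x_j\partial_if\|\le Kw$. By independence, $\|B^Mx_j\partial_if_M\|\ge\beta_Mw$. Hence $\beta_M\le K+2Km^3d/\tau\le2K$, as claimed. By (8), terminal sets have $\beta_M\le6K/\rho$.

Now put $\epsilon_M=\beta_M(\|h^M-f_M\|+\eta)$. If $M$ is terminal, then $f_M-h^M\in\mathcal V_M$ has mean at most $\eta$ in magnitude. By line 1, each $\hat F(S)$ with $S\subseteq M$ and $|S|\in\{1,2\}$ is within $6\tau$ of $\hat F(\{j\})$. Thus $[f_M-h^M]_2\le7\tau$, and Proposition 2 gives $\epsilon_M\lesssim\tau$.

If $M$ is internal, write the two factors in line 4 as $g_L+u^L$ and $g_R+u^R$. Then $\|u^L\|\le\epsilon_L/\beta_L$ and $\|u^R\|\le\epsilon_R/\beta_R$. Moreover,
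$$h^M-f_M=(\hat F(\emptyset)-F(\emptyset))\tilde Z_M-D+(u^Lg_R+g_Lu^R+u^Lu^R)/b.$$
By (8), it follows that
$$\epsilon_M\le2K(2\eta+d)+\epsilon_L+\epsilon_R+\epsilon_L\epsilon_R/\rho.$$

Let $\Delta\lesssim\tau$ bound both $2K(2\eta+d)$ and every terminal $\epsilon_M$. The recursion has fewer than $2n$ sets. As in Proposition 4, we obtain $1+\epsilon_I/\rho\le(1+\Delta/\rho)^{2n}$. For large $s$, this gives $\|h-f_I\|\le\epsilon_I\le4n\Delta\le m^{-2}$. $\square$

Theorem 2 removes genericity. The marginals at the perturbed frequencies can be computed from those at the true ones.

**Theorem 2** *There are an absolute constant $k$ and a randomized algorithm with the following property. Let $f$ be a NAT function of $n$ independent observed causes, with given rational frequencies in $[2/m,1-2/m]$, where $m\ge\max(n,100)$. Given each $F(S)$ with $|S|\le k$ to within $m^{-k}$, the algorithm returns an arithmetic circuit $h$ of size $O(n)$ in time polynomial in $m$ and the input length. With probability at least $1-1/m$, we have $\|h-f\|\le1/m$.*

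Proof: Draw $q'$ as in Proposition 5, and let $F'$ denote marginals under $q'$. Let $A$ be a random set that contains each $i$ independently with probability $\xi_i$. Drawing $x$ under $q$ and then activating $A$ yields the distribution $q'$. Hence
$$F'(S)=\sum_AP(A)\,F(S\cup A).$$
The sets with $|A|\ge r$ have total probability at most $\binom nrm^{-2r}\le m^{-r}$. Take $r=2t+1$ and $k=r+8$, and omit these sets. This gives every $F'(S)$ with $|S|\le8$ to within $2m^{-r}\le\eta$.

By Propositions 5 and 7, with probability at least $1-m^{-3}$ we obtain $h$ with mean error at most $2m^{-2}$ under $q'$. The probability of any $x$ under $q$ is at most $\prod_i(1-\xi_i)^{-1}\le2$ times its probability under $q'$. So the error under $q$ is at most $4m^{-2}\le1/m$. $\square$

Marginals of constant order can be estimated by counting. This leads to the main theorem.

**Theorem 3** *Let $f$ be any NAT function of $n$ observed causes, and let $x$ have any unknown product distribution. For $0<\varepsilon<1$, polynomially many independent records $(x,e)$ and polynomial time, both in $n$ and $1/\varepsilon$, suffice to find an arithmetic circuit $h$ of size $O(n)$ such that $E|h-f|\le\varepsilon$ with probability at least $1-\varepsilon$.*

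Proof: Let $m=\lceil100n/\varepsilon\rceil$. Estimate each $q_i$ by $\hat q_i$ to within $m^{-k-2}$. Treat each cause with $\hat q_i\notin[2/m,1-2/m]$ as hidden. By (2), this changes $f$ by at most $6n/m$ in norm.

The remaining causes have $q_i\ge1/m$. Estimate each of their marginals $F(S)$, $|S|\le k$, to within $m^{-k}/2$. By Hoeffding's inequality, polynomially many records make all estimates correct with probability at least $1-1/m$.

Replacing $q$ by $\hat q$ on the remaining causes changes each $F(S)$ by at most $nm^{-k-2}$. So Theorem 2 applies with frequencies $\hat q$. Probabilities under $q$ are at most $(1+m^{-k-1})^n\le2$ times those under $\hat q$. The total error is at most $(6n+2)/m\le\varepsilon$, and the failure probability is at most $2/m$. $\square$

## 7 Pairwise Interactions among Dependent Causes

We now let $x\in\{0,1\}^X$ have an arbitrary distribution $\mu$, and seek the topology itself. Let $T$ be a minimal NAT on an unknown set $C\subseteq X$, with no hidden causes, and let $f^T$ be its CPT. We allow a leak and an overall inhibitor, so that $f=\alpha+\beta f^T$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.

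**Def. 4** *Consider the paths from distinct causes $i,j\in C$ to the leaf gate. The pair is **open** if no gate on these paths receives its blocking state from an input off the paths. For $0<\delta\le1/2$, we call $(\mu,f)$ **$\delta$-regular** if the following hold.*

1. *We have $\beta\ge\delta$, and $\delta\le p_i\le1-\delta$ for all $i\in C$.*
2. *Every $x$ has positive probability, and $\delta\le\mu(x_i=1\mid x_{X\setminus\{i\}})\le1-\delta$ for all $i$ and $x$.*
3. *Every pair in $C$ is open with probability at least $\delta$.*

For an assignment $y$ to $S\subseteq X$, let $x^y$ be $x$ with $x_S$ overwritten by $y$, and put $Q(y)=E_\mu f(x^y)$. Given $i,j\in C$ and $A\subseteq C\setminus\{i,j\}$, write $Q_{ab}=Q(x_i=a,\,x_j=b,\,x_A=1)$ and
$$u=Q_{11}-Q_{01},\qquad u'=Q_{10}-Q_{00},\qquad v=Q_{11}-Q_{10}.$$
Let $\nu_i$ be the neutral state of the gate that has $i$ as an input. Let $r_i\in\{p_i,1-p_i\}$ be the probability that $i$, when active, has state $\nu_i$. Put $\lambda=\delta^8$.

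Proposition 8 shows that a pairwise interaction can be read off without removing the other causes. It is enough to activate two suitable ones.

**Proposition 8** *Let $(\mu,f)$ be $\delta$-regular with $|C|\ge3$. For distinct $i,j\in C$, there is a set $A^*$ of at most two other causes such that the following holds whenever $A^*\subseteq A\subseteq C\setminus\{i,j\}$ and $|A|\le4$.*

*(a) Suppose that at least three causes are behind the ccg of $i$ and $j$. Then $|u|,|v|,|u-u'|\ge\lambda$ and $uu'\ge0$. The ccg is direct iff $uv(u-u')>0$. If $i$ is an input of the ccg, then $r_i=v/(Q_{01}-Q_{00})$.*

*(b) Suppose that only $i$ and $j$ are behind the ccg. Then $|u|,|u'|\ge\lambda$ and $uu'<0$. The ccg is direct iff $u<0$. Moreover, $r_i=(Q_{11}-Q_{00})/(Q_{01}-Q_{00})$.*

*Both denominators have magnitude at least $\lambda$.*

Proof: Let $B$ be $\beta$ times the probability that the pair is open once $A$ is activated. Each $k\in A$ lies behind exactly one off-path input of a gate on the paths. By monotonicity, changing $k$ from $*$ to the neutral state of that gate keeps an open pair open. A newly activated $k$ takes this state with probability at least $\delta$. Hence $B\ge\delta\cdot\delta^4\cdot\delta=\delta^6$.

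(a) Behind the gate that has $i$ as an input, there is a cause other than $i$ and $j$. Put one such cause into $A^*$, and do the same for $j$. With $A$ active, state $*$ of $i$ acts as $\nu_i$, and similarly for $j$.

For Boolean $y_i,y_j$, let $\Phi(y_i,y_j)$ be the probability of the effect when $A$ is activated and $i,j$ are set to these states. Extend $\Phi$ so that it is affine in each argument. Then $Q_{ab}=\Phi(y_i,y_j)$, where $y_i=p_i$ if $a=1$ and $y_i=\nu_i$ if $a=0$, and similarly for $y_j$.

Fix the states of the other causes. If the pair is open, the leaf gate computes the AND or the OR of the two states, according to the type of the ccg. Otherwise it is a non-decreasing function of at most one of them. Thus $\Phi$ is non-decreasing. Its coefficient of $y_iy_j$ is $B$ for a direct ccg and $-B$ for a dual one. Its slope in $y_i$ at $y_j=p_j$ is at least $\delta B$, and symmetrically.

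Consequently, $u$ has the sign of $p_i-\nu_i$, as does $u'$ unless it is zero, and $v$ has the sign of $p_j-\nu_j$. Also $u-u'=\pm B(p_i-\nu_i)(p_j-\nu_j)$, with the plus sign iff the ccg is direct. Each of $|u|$, $|v|$ and $|u-u'|$ is at least $\delta^2B\ge\lambda$.

Let $i$ be an input of the ccg. In its blocking state it makes $j$ irrelevant, and in its neutral state it acts as if inactive. Hence $v=r_i(Q_{01}-Q_{00})$.

(b) Since $|C|\ge3$ and $T$ is minimal, the ccg is an input of a gate of the opposite type. Let $A^*$ consist of one cause behind another input of that gate. With $A$ active, state $*$ of the ccg acts as the neutral state of that gate, which is the blocking state of the ccg. Therefore
$$Q_{10}-Q_{00}=\pm Br_i,\qquad Q_{01}-Q_{00}=\pm Br_j,\qquad Q_{11}-Q_{00}=\pm Br_ir_j,$$
with plus signs iff the ccg is direct. All claims follow. $\square$

The sets $A^*$ depend on the unknown tree. Theorem 4 shows that they need not be known in advance.

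**Theorem 4** *There is an absolute constant $c$ for which the following holds. Let $(\mu,f)$ be $\delta$-regular, with $\delta$ given. Suppose that we have independent records $(x,e)$, and a routine $\hat\mu$ with*
$$\left|\frac{\mu(x_S\mid x_{X\setminus S})}{\hat\mu(x_S\mid x_{X\setminus S})}-1\right|\le(\delta/n)^c\qquad\text{for all }x\text{ and }|S|\le6.$$
*In time polynomial in $n$, $1/\delta$ and $1/\varepsilon$, and with probability at least $1-\varepsilon$, we can find $C$ and a representation of $f$ that is within $\varepsilon$ in every entry. If $|C|\ge3$, the representation consists of the exact tree $T$ and estimates of $\alpha$, $\beta$ and all $p_i$ within $\varepsilon$.*

Proof: Suppose first that every $Q(y)$ on at most six variables is known to within $\varepsilon'\le\lambda/10$.

A variable is in $C$ iff flipping its value in some $y$ changes the estimate by more than $\lambda/2$. For $|C|\ge3$, this follows from Proposition 8. For $|C|\le2$, it follows from $\beta p_i\ge\delta^2$, and the CPT entries are then among the $Q(y)$. Assume $|C|\ge3$.

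For a pair $i,j$ and a set $A$, compute a verdict on the type of the ccg from the estimates. Use the rule in Proposition 8(b) if the estimate of $u'\operatorname{sign}(u)$ is below $-\lambda/2$, and the rule in (a) otherwise. The verdict is correct whenever $A\supseteq A^*$ and $|A|\le4$.

Among subsets of $C\setminus\{i,j\}$ of size at most two, search for $A$ such that all sets $A\cup A'$, with $A'$ another such subset, give the same verdict. The set $A^*$ qualifies. For any set that qualifies, taking $A'=A^*$ shows that the common verdict is correct.

This yields all pairwise interactions, and they yield $T$ as in [3]. If the graph of undermining pairs is disconnected, the leaf gate is dual, and the components are the sets behind its inputs. Otherwise the leaf gate is direct, and we use the graph of reinforcing pairs. We then recurse on each component.

With $T$ known, so are the sets $A^*$. For each $i$, choose another cause $j$ behind the gate that has $i$ as an input. Proposition 8 gives $r_i$, and hence $p_i$. Each entry of $f^T$ has error at most the sum of the errors in the $p_i$.

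For any one pair and its set $A^*$, we have $u=\beta u^T$, where $u^T$ is the same contrast for $f^T$ and $|u^T|\ge\lambda$. Also $\alpha=E_\mu f-\beta E_\mu f^T$. Averaging the estimated $f^T$ over sampled $x$ therefore gives $\beta$ and $\alpha$. All denominators have magnitude at least $\lambda$. So there is $\Lambda=(n/\delta)^{O(1)}$, with $\Lambda\ge10/\lambda$, such that all parameters and entries have error at most $\Lambda\varepsilon'$ whenever $\varepsilon'\le1/\Lambda$.

It remains to estimate $Q$. Let $h$ be a current estimate of $f$, clipped to $[0,1]$, with error at most $\theta\le1$ in every entry. We start from $h=0$ and $\theta=1$. For an assignment $y$ to $S$, average
$$h(x^y)+\frac{\mathbf 1[x_S=y]\,(e-h(x))}{\hat\mu(y\mid x_{X\setminus S})}$$
over fresh records. By condition 2, $\mu(y\mid x_{X\setminus S})\ge\delta^6$, so this quantity has magnitude at most $1+2\delta^{-6}$. Its mean differs from $Q(y)$ by $E_\mu[(\mu/\hat\mu-1)(f-h)(x^y)]$, which has magnitude at most $(\delta/n)^c\theta$.

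Choose $c$ so that $(\delta/n)^c\le1/(4\Lambda)$. Polynomially many records then give $\varepsilon'=\theta/(2\Lambda)$, and the new estimate has error at most $\theta/2$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds, the error is at most $\varepsilon$. Hoeffding's inequality and a union bound give the stated probability. $\square$

The accuracy required of $\hat\mu$ does not depend on $\varepsilon$. Hence errors do not accumulate when a network is learned node by node.

**Corollary 2** *Let a BN over binary variables $x_1,\dots,x_n$ have this given topological order. Suppose that, for a given $\delta$ and each $t$, the distribution of $x_1,\dots,x_{t-1}$ and the CPT of $x_t$ form a $\delta$-regular pair. From independent complete records alone, we can recover the graph, every NAT with at least three causes, and all CPT entries to within $\varepsilon$. This succeeds with probability at least $1-\varepsilon$ in time polynomial in $n$, $1/\delta$ and $1/\varepsilon$, with no bound on in-degree.*

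Proof: Apply Theorem 4 to the nodes in order, with accuracy $\min(\varepsilon/n,\ \delta(\delta/n)^c/(10n))$. By condition 2, the CPT entries of all nodes before $x_t$ lie in $[\delta,1-\delta]$. Their estimates thus have relative error at most $(\delta/n)^c/(10n)$. Multiplying them and normalizing over $x_S$ provides the routine $\hat\mu$ for $x_t$. $\square$

For example, condition 2 holds with $\delta=\delta_0^{d+1}$ if all CPT entries lie in $[\delta_0,1-\delta_0]$ and each node has at most $d$ children.

## 8 Can the Assumptions Be Dropped?

Theorem 5 shows that neither independence in Theorem 3 nor condition 3 in Theorem 4 can simply be omitted. Its hypothesis is that there are pseudorandom functions computed by Boolean formulas of polynomial size. This follows from the decisional Diffie-Hellman assumption, and also from the hardness of factoring Blum integers [9].

**Theorem 5** *Suppose that such pseudorandom functions exist. Then no polynomial-time algorithm finds from independent records, with probability at least $0.9$, a circuit $h$ with $E_\mu|h-f|\le0.1$ for all $(\mu,f)$ that satisfy conditions 1 and 2 of Def. 4 with $\delta=0.01$. This holds even if the conditionals of $\mu$ are given exactly.*

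Proof: Let $\phi(z)$, $z\in\{0,1\}^\ell$, be an unknown AND/OR formula with at most $s$ occurrences of literals and constants, where $s$ is polynomial in $\ell$. Make $s$ gadgets for each of the $2\ell+2$ literals and constants.

A gadget is a complete binary tree with $2\lceil\log_2\ell\rceil$ alternating levels of direct and dual gates. Each of its inputs is a dual gate on two new causes, a strong one with $p=0.99$ and a weak one with $p=0.01$.

To define $\mu$, draw $z$ uniformly, and then draw the causes independently. If the literal of a gadget is 1, its strong causes are active with probability $0.99$ and its weak causes with probability $0.01$. If the literal is 0, these probabilities are exchanged. Condition 2 holds given $z$, and hence also after averaging over $z$. The causes fall into independent groups, each a mixture of at most two product distributions. So the conditionals of $\mu$ are computable in polynomial time, and $\mu$ does not depend on $\phi$.

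Each input of a gadget differs from its literal with probability at most $0.03$. Of two successive levels, one at most squares this error and the other at most doubles it. So an error $y$ becomes at most $4y^2$, and the gadget errs with probability at most $2^{-\ell}$.

Replace each literal or constant in $\phi$ by a fresh gadget, each AND by a direct gate, and each OR by a dual gate. Make the tree minimal, and take $\alpha=0$ and $\beta=1$. Then
$$E|f(x)-\phi(z)|=P(e\ne\phi(z))\le s2^{-\ell}.$$
Hence random examples $(z,\phi(z))$ simulate records $(x,e)$ with negligible error. Rounding a learned $h$ would predict $\phi$ at a fresh point with probability at least $0.9\cdot0.8-o(1)$. This contradicts pseudorandomness. $\square$

## 9 Remarks

The aim of [15, 17, 18] is to obtain a large CPT from a small amount of accessible information. We have shown that, for independent causes, marginals of constant order are such information for every NAT, including those with hidden causes. For dependent causes, we gave conditions under which the pairwise interactions of [17] can be obtained from data.

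These are results on polynomial complexity. The constant $k$ and the exponents are large, and we have not optimized them. Theorems 2 and 3 return a circuit that need not be a NAT. Multi-valued NATs are not covered.

The closest earlier result is Schapire's algorithm for probabilistic read-once formulas under product distributions [12]. Those formulas are NAT functions. Negations can be moved to the inputs, and noise on a wire is supplied by hidden causes that are always active. The literal $x_i$ is a dual gate on a cause with $p_i=1$ and such a hidden cause with $p=0$. Its negation is a direct gate with these two values exchanged.

The inclusion is strict. In a probabilistic read-once formula, the influence of each input has the same sign in all contexts, which already fails for one undermining pair. Theorem 3 thus extends the class learned in [12], and Propositions 1 and 4 are what handle the third state. Provable algorithms for two-layer noisy-OR networks with hidden causes [2, 5] address a different problem and allow no undermining. Score-based learning with noisy-OR local models is studied in [13].

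Several tools come from earlier work. Testing a formula by fixing a few inputs, and discarding inputs of small influence, follow [4, 12]. Random perturbation of a product distribution is from [6], although here the learner simulates the perturbation itself. Building a tree by recursive connected components follows [1, 3]. The estimator in Theorem 4 is the augmented inverse probability estimator of [11]. Theorem 5 combines variable substitution [7], cryptographic hardness of learning [8], and amplification [14].
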